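\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{mathtools}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nin}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Fractal seeds ignite majority dynamics on large crowding networks at a density of half the rewiring probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the synaptic-crowding model, rewiring changes where a neuron's inputs come from but not how many there are. Simulations from random initial states accordingly find nearly the same basin boundary at different rewiring probabilities $\rho$. We ask how few neurons must be switched on, once, to drive the network to the all-active state if those neurons can be chosen. We answer this for nearest-first crowding networks on a torus, as the size $N$ tends to infinity with the dimension, the crowding strength $\alpha>0$ and $\rho$ fixed. Under synchronous majority dynamics a random seed needs density $1/2$ for every $\rho$, whereas with high probability the smallest igniting seed has $(\rho/2+o(1))N$ neurons. An energy barrier excludes smaller seeds, even those chosen with knowledge of the graph. For $\rho<1$ the bound is approached by explicit Cantor-type sets whose gaps close one scale at a time. Without rewiring, the smallest seed has size $o(N)$ but $N^{1-o(1)}$. More generally, for any limiting quorum strictly between $0$ and $1$, we find the exact seed density needed to reach each activity level, and the exponent of the igniting seed size wherever its density vanishes.
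\end{abstract}

\maketitle

\section{Introduction}

A basin of attraction has a typical boundary, which random initial states probe, and a nearest point, which a designed stimulus can exploit. Here we show that in large spatially ordered crowding networks under majority dynamics (i) the typical boundary lies at activity $1/2$ whatever the rewiring probability $\rho$, and (ii) the point of the all-active basin nearest to the silent state lies at activity $\rho/2$. The distance from silence to ignition therefore sweeps the whole range from $0$ to $1/2$ while the in-degree distribution stays fixed.

The ensemble is due to Fukushima \cite{Fukushima}. Each neuron scans candidate sources in order of distance and becomes exponentially less likely to accept one as its inputs accumulate. It ends up with about $\alpha^{-1}\log N$ inputs, spread evenly over logarithmic length scales, and a fraction $\rho$ of these is then rewired at random. From mean-field closures and simulations, Ref.~\cite{Fukushima} concludes that degree statistics largely fix the basin boundary. We prove a large-$N$ form of this conclusion for random seeds. For chosen seeds it fails, and the mechanism uses the log-uniform wiring lengths that the crowding rule produces.

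A seed that takes over a graph under majority updates is known as a dynamic monopoly \cite{Peleg}. Specially designed graphs have monopolies of bounded size \cite{Berger}, and minimum sizes have been studied on nearest-neighbor tori \cite{Balister,Jeger}. On Erd\H{o}s--R\'enyi graphs of mean degree $K$, Zehmakan proved that a monopoly needs density at least $1/2-O(K^{-1/2})$ \cite{Zehmakan}. On random regular graphs of fixed degree, Jankola \emph{et al.} estimated the smallest density by a cavity method and found minority seeds algorithmically \cite{Jankola}. Closest to our question, Out and Zehmakan showed that adding a sufficiently dense random regular graph to any network prevents $5\%$ of the nodes from winning \cite{Out}. We know of no earlier result giving the exact monopoly density as a function of the share of random edges in a spatial network.

Spatial structure has also been studied through local nuclei and interfaces. Examples are irreversible activation in metric neural networks \cite{Tlusty}, complex contagion in Kleinberg's small world \cite{Kleinberg,Ebrahimi}, critical droplets in long-range Ising chains \cite{vanEnter}, and a mean-field analysis of majority interfaces on geometric random graphs \cite{Bierwirth}. In our setting a single ball gives the optimal exponent at low thresholds. At the majority threshold we use instead a seed with gaps on many scales, whose small gaps close while its large gaps are still widening.

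Our lower bounds adapt two standard tools. One is the energy of a symmetric threshold network \cite{GolesOlivos,Hopfield}, used to limit contagion in Ref.~\cite{SMorris}. The other is the description of a monotone cascade by conditional activation probabilities \cite{KKT}. A crowding network is directed, so its dynamics need not decrease the energy. We show that it cannot increase it enough to matter, simultaneously for all seeds and all times.

\paragraph{Testable predictions.}
The following statements concern majority dynamics in the limit $N\to\infty$.
\begin{enumerate}
\item \textbf{Patterned stimulation measures the shortcut fraction.} The critical density of an optimal stimulus, divided by that of a random one, equals $\rho$. It depends on neither $\alpha$ nor the dimension.
\item \textbf{Weak stimuli can be amplified only for $\rho<1/2$.} For $\rho>0$, the largest ratio of peak activity to seed density tends to $\max\{1,1/(2\rho)\}$ as the seed density tends to zero.
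\end{enumerate}

\paragraph{Contributions.}
All results hold for a fixed realization of the graph, with no annealed approximation.
(i) We locate the basin boundary for random seeds (Proposition~\ref{prop:random}).
(ii) We determine the smallest seed density that reaches any given activity level, for any limiting quorum in $(0,1)$ (Proposition~\ref{prop:main}). This is the main result.
(iii) Where the igniting density is zero, we determine the exponent of the seed size (Proposition~\ref{prop:exponent}).

\section{Model}

\subsection{Nearest-first crowding with rewiring}

The neurons are the sites of $V=(\mathbb Z/L\mathbb Z)^D$, with $N=L^D$ and Euclidean torus distance. Fix $D\ge1$, $\alpha>0$ and $\rho\in[0,1]$, and put $q=\mathrm e^{-\alpha}$. As in Ref.~\cite{Fukushima}, the inputs of different targets $j$ are generated independently, in two steps.

First, the other $N-1$ sites are listed by increasing distance from $j$, in uniformly random order within each shell of equal distance. Each is accepted with probability $q^r$, where $r$ is the number accepted so far.

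Second, each accepted edge is marked independently with probability $\rho$. One at a time, the marked edges receive a new source drawn uniformly from $V$. The draw is repeated if it gives $j$ or a current source of $j$, and the edge is left alone if no site is available.

Let $\Nin_j$ be the resulting set of sources, $k_j=|\Nin_j|$ and $K=\E k_j$. Let $R_m$ be the number of acceptances among the first $m$ proposals. The $m$th proposal is accepted with probability $p_m=\E q^{R_{m-1}}$, which is nonincreasing in $m$. We use two facts from Appendix~B of Ref.~\cite{Fukushima}:
\begin{equation}
\E\,\mathrm e^{\alpha R_m}=1+(\mathrm e^\alpha-1)m,
\qquad
\E R_m=p_1+\dots+p_m=\alpha^{-1}\log m+O(1).
\label{eq:known}
\end{equation}
In particular $K=\alpha^{-1}\log N+O(1)$. The process $R_m$ is the approximate counter of Morris \cite{RMorris}, whose mean has a small log-periodic term \cite{Flajolet}. We therefore avoid the pointwise asymptotic for $p_m$ stated in Ref.~\cite{Fukushima}.

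\subsection{Threshold dynamics and seeds}

The set of active neurons evolves synchronously by
\begin{equation}
S_{t+1}=\Psi(S_t),\qquad
\Psi(S)=\{j:\ 2|\Nin_j\cap S|-k_j\ge\theta\}.
\label{eq:dynamics}
\end{equation}
The map $\Psi$ preserves inclusion. The seed $S_0$ is not clamped, so its neurons can switch off like any others. The threshold may depend on $N$, and throughout we assume
\begin{equation}
\theta/K\to b\in(-1,1),\qquad \kappa:=\frac{1+b}{2}.
\end{equation}
Thus $\kappa$ is the limiting quorum, the fraction of inputs that must be active. Any fixed $\theta$, including the majority rule $\theta=0$, has $b=0$.

For $0<w\le1$ define
\begin{equation}
I_N(w)=\min\{|S_0|:\ |S_t|\ge wN\text{ for some }t\ge0\},\qquad I_N=I_N(1).
\end{equation}
The minimum is taken after the graph is drawn. A seed that reaches $V$ is said to \emph{ignite} the network.

All limits are taken as $L\to\infty$ with $D,\alpha,\rho,b$ fixed, and constants may depend on these parameters. We write w.h.p.\ for ``with probability tending to one.''

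\section{Input statistics and the typical basin boundary}

\subsection{The mean input field}

For $z\ne0$, let $\bar p(z)$ be the probability that the candidate at displacement $z$ is accepted. It is the average of $p_m$ over the ranks in the shell of $z$. Set $\bar p(0)=1$ and $J=\bar p/(K+1)$, so that $J$ is a probability distribution on $V$. Define
\begin{equation}
P_{ji}=(1-\rho)J(i-j)+\frac{\rho}{N},\qquad \mu_X(j)=\sum_{i\in X}P_{ji}.
\end{equation}
The matrix $P$ is symmetric and stochastic. We call $\mu_X$ the \emph{field} of $X$. Write $B_d=\{z\in V:|z|\le d\}$. The next two lemmas are proved in Appendix~\ref{app:inputs}.

\begin{lemma}[Kernel]\label{lem:kernel}
\leavevmode
\begin{enumerate}
\item[(a)] $J$ is the law of a uniform point of $B_d$, where the radius $d$ is random and $\Prob(d\le L^\gamma)\to\gamma$ for each $\gamma\in(0,1)$. Likewise, the first coordinate of this point is uniform on a centered arc of random half-length $d_1$, with $\Prob(d_1\le L^\gamma)\to\gamma$.
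\item[(b)] For $\gamma\in(0,1)$, $J(U)\le\gamma+o(1)$ uniformly over sets with $|U|\le N^\gamma$.
\item[(c)] The smallest eigenvalue of $P$ is at least $-o(1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Inputs of one neuron]\label{lem:inputs}
The following hold uniformly in $j$ and in deterministic sets $X\subseteq V$.
\begin{enumerate}
\item[(a)] For fixed $\eta\in(0,1)$, $(1-\eta)K\le k_j\le3K$ with probability $1-o(1/N)$.
\item[(b)] $|\Nin_j\cap X|/K-\mu_X(j)\to0$ in probability.
\item[(c)] For fixed $\delta>0$ there is a sequence $\epsilon_N\to0$ such that $\mu_X(j)<\kappa-\delta$ implies
\[
\Prob\bigl(j\in\Psi(X)\bigr)\le\epsilon_N\bigl(\mu_X(j)+1/N\bigr).
\]
\end{enumerate}
\end{lemma}

By part (a), both $\emptyset$ and $V$ are fixed points w.h.p.

\subsection{Routes and random seeds}

Call a deterministic sequence of sets $W_0,\dots,W_T$ a \emph{$\delta$-route} if
\begin{equation}
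\mu_{W_t}(j)\ge\kappa+\delta\qquad\text{for all }j\in W_{t+1},\ 0\le t<T.
\label{eq:route}
\end{equation}
The sets need not be nested. Some neurons fail to follow a route, but their errors do not accumulate.

\begin{lemma}[Tracking]\label{lem:track}
Fix $\delta>0$. Uniformly over $\delta$-routes with $T\le N^2$, the dynamics started from $S_0=W_0$ satisfies $|W_T\setminus S_T|/N\to0$ in probability. If $W_T=V$, then $S_{T+1}=V$ w.h.p.
\end{lemma}

\begin{proposition}[Random seeds]\label{prop:random}
Let each neuron belong to $S_0$ with fixed probability $x$, independently of the others and of the graph. For every $\rho\in[0,1]$, w.h.p.\ $S_2=V$ if $x>\kappa$, and $S_2=\emptyset$ if $x<\kappa$.
\end{proposition}

Both proofs are in Appendix~\ref{app:track}. They extend a two-step argument used for Erd\H{o}s--R\'enyi graphs in Ref.~\cite{Zehmakan}.

\section{Smallest igniting seeds}

\subsection{Exact seed density}

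Define
\begin{equation}
\phi(u)=\frac{2u\,[\,b+\rho(1-u)\,]}{1+b},\qquad
w^*=\begin{cases}
0,& b\le-\rho,\\
(b+\rho)/(2\rho),& |b|<\rho,\\
1,&\text{otherwise}.
\end{cases}
\label{eq:phi}
\end{equation}
The point $w^*$ maximizes $\phi$ on $[0,1]$.

\begin{proposition}[Optimal seed density]\label{prop:main}
Fix $D\ge1$, $\alpha>0$, $\rho\in[0,1]$, $b\in(-1,1)$ and $w\in(0,1]$, and put $u=\min\{w,w^*\}$. Then
\begin{equation}
\frac{I_N(w)}{N}\to\min\{u,\phi(u)\}\qquad\text{in probability}.
\label{eq:main}
\end{equation}
In particular,
\begin{equation}
\frac{I_N}{N}\to\phi(w^*)=
\begin{cases}
0,& b\le-\rho,\\[2pt]
\dfrac{(b+\rho)^2}{2\rho(1+b)},& |b|<\rho,\\[8pt]
\dfrac{2b}{1+b},& b\ge\rho,
\end{cases}
\label{eq:pc}
\end{equation}
which equals $\rho/2$ at $b=0$. For each $\varepsilon>0$ there are deterministic seeds, with density at most $\varepsilon$ above the limit \eqref{eq:main}, that w.h.p.\ reach activity $w$ within $L$ steps.
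\end{proposition}

To leading order, then, knowing the wiring diagram gives no advantage over knowing the positions of the neurons. For $b=0$, the cost of reaching activity $w\le1/2$ is $\min\{w,2\rho w(1-w)\}$, which gives the second prediction above.

\subsection{An energy barrier}

Define the energy of a set through the mean kernel:
\begin{equation}
\En(U)=2\kappa|U|-\sum_{j\in U}\mu_U(j),\qquad
\En_{\min}(M)=\min_{|U|=M}\En(U).
\end{equation}
A set can contain most of its own local inputs, but not its rewired ones. Since $\mu_U\le1-\rho+\rho|U|/N$,
\begin{equation}
\En_{\min}(M)\ge\kappa N\,\phi(M/N).
\label{eq:barrier}
\end{equation}

\begin{lemma}[Barrier crossing]\label{lem:cross}
Fix $\delta,A>0$. For all large $N$, every integer $1\le M\le N$, and every deterministic $X$ with $|X|\le M$ and $\En(X)<\En_{\min}(M)-4\delta M$,
\[
\Prob\bigl(|\Psi^t(X)|\ge M\text{ for some }t\ge0\bigr)\le \mathrm e^{-AM}.
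\]
\end{lemma}

This probability is small enough to sum over all seeds. We also show that one of $S_0$ and $S_1$ has energy at most $\kappa|S_0|+o(N)$. For majority dynamics the barrier is $\rho N/4$ and the available energy is $|S_0|/2$, so ignition needs density $\rho/2$. Appendix~\ref{app:lower} gives the proof.

\subsection{Cantor seeds reach the barrier}

To meet this bound, a seed must grow while losing almost no energy. The following heuristic, for $b=0$ and $0<\rho<1$, shows how. Appendix~\ref{app:cantor} gives the proof for all parameters.

Label the length $L^\gamma$ by $\tau=1-(1-\rho)\gamma$, the fraction of inputs that come from farther away. Take a Cantor-type seed of global density $p$, whose density at scale $\tau$ around a typical member is $g(\tau)$, with $g(1)=1$. Once all gaps finer than scale $\tau$ have closed, the coarser densities have been multiplied by $1/g(\tau)$. A neuron at the edge of a gap of scale $\tau$ then sees half of its shorter inputs active. The edge is in balance if half of its longer inputs are active too:
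\[
\rho p+\int_\rho^\tau g(s)\,ds=\tfrac12\,\tau g(\tau).
\]
Balance at every $\tau\in[\rho,1]$ forces $g(\tau)=\tau$ and $p=\rho/2$. Slightly above this density, the gaps can close one scale after another.

There is an obstacle. While fine gaps close, the coarser gaps are out of balance, and their edges can retreat much faster than the fine edges advance. We therefore surround each gap by a thin, fully active buffer. The condition for a buffer to last long enough reduces to the nonnegativity of a square, Eq.~\eqref{eq:square}.

\subsection{The sublinear regime}

The density \eqref{eq:pc} vanishes exactly when $b\le-\rho$. There the same tools give the exponent (Appendix~\ref{app:exponent}).

\begin{proposition}[Seed exponent]\label{prop:exponent}
Fix $D\ge1$, $\alpha>0$, $\rho\in[0,1)$ and $-1<b\le-\rho$. Then
\begin{equation}
\frac{\log I_N}{\log N}\to\gamma_*:=\frac{1+b}{1-\rho}\qquad\text{in probability}.
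\end{equation}
\end{proposition}

The unrewired majority network of Ref.~\cite{Fukushima} has $\rho=b=0$, so it lies on the boundary between the two regimes. Its smallest igniting seed has size $o(N)$ and also $N^{1-o(1)}$.

\section{Discussion}

\subsection{Summary: typical and optimal seeds}

Random seeds look the same on all large scales, so they do not distinguish a local input from a rewired one. Optimal seeds do. Under majority dynamics the local inputs create no extensive energy barrier, and the whole leading-order cost of ignition comes from the shortcuts. The crowding rule gives equal weight to many well separated scales, which lets a Cantor seed reach the barrier with almost no waste.

\subsection{Implications for network stability}

Shortcuts are usually associated with fast global spread \cite{WattsStrogatz}. In this ensemble they also protect the silent state, in proportion to their number. A raised threshold is a second form of protection. Equation~\eqref{eq:pc} shows that the two do not add: when $b\ge\rho$, the igniting density no longer depends on $\rho$. Exchanging the two states gives the same statements, with $-b$ in place of $b$, for silencing a fully active network.

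\subsection{Limitations and future directions}

The results are asymptotic, and the mean degree grows only logarithmically. They make no quantitative claim about the networks of mean degree near $3$ simulated in Ref.~\cite{Fukushima}. At $\rho=b=0$ we have not determined the rate at which $I_N/N$ tends to zero. Our Cantor routes take a number of steps polynomial in $L$, and the smallest seed that ignites in bounded time remains unknown. Inhibitory synapses would destroy the monotonicity that both bounds use.

\section*{Methods}

All results are analytical. No simulations or external data were used.

\appendix

\section{Input statistics}\label{app:inputs}

\subsection{Proof of Lemma~\ref{lem:kernel}}

(a) Since $p_m$ is nonincreasing, $J(z)$ is a nonincreasing function of $|z|$. It is therefore a mixture of uniform laws on balls $B_d$, with $d$ among the distances that occur in $V$. For these distances, $|B_d|\asymp d^D$ when $d\ge1$. A ball is a union of shells, so Eq.~\eqref{eq:known} gives $J(B_{L^\gamma})\to\gamma$. For $0<\gamma<\gamma'<1$,
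\[
\Prob(d\le L^\gamma)\le J(B_{L^\gamma})\le\Prob(d\le L^{\gamma'})+O(N^{\gamma-\gamma'}),
\]
and hence $\Prob(d\le L^\gamma)\to\gamma$.

Given $d$ and the last $D-1$ coordinates, the first coordinate is uniform on a centered arc of integer half-length $d_1\le d$. Arcs with $d_1\le d/\log L$ hold a fraction $O(1/\log L+1/d)$ of $B_d$. The claim for $d_1$ follows.

(b) Any $M$ sites have total $\bar p$-mass at most $1+p_1+\dots+p_M$. Apply Eq.~\eqref{eq:known}.

(c) The constant part of $P$ is positive semidefinite. Convolution by $J$ has eigenvalues $\E\,\widehat B_d(\omega)$, where $\omega\in(2\pi/L)\mathbb Z^D\cap(-\pi,\pi]^D$ and $\widehat B_d(\omega)$ is the average of $\cos(\omega\cdot z)$ over $B_d$. This average is nonnegative if $d|\omega|\le1$.

If $d|\omega|>1$, sum along lines in the direction of the largest component of $\omega$. There are $O(d^{D-1})$ lines, and each contributes a geometric sum of size $O(1/|\omega|)$. Thus $|\widehat B_d(\omega)|\le C/(d|\omega|)$. For any $A>1$ the eigenvalue is therefore at least
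\[
-C/A-\Prob(1<d|\omega|\le A).
\]
The last probability tends to zero uniformly in $\omega$, because $\log d/\log L$ has a continuous limit law. Let $A\to\infty$. \qed

\subsection{Moments of the acceptance process}

Continue the acceptance process for all $m\ge1$. Let $\xi_m$ indicate that proposal $m$ is accepted, and let $H_r$ be the rank of the $r$th acceptance. Then $H_r$ is a sum of geometric variables with means $1,q^{-1},\dots,q^{-(r-1)}$. Minkowski's inequality gives $\|H_r\|_a\le C_aq^{-r}$ for each $a\ge1$, so
\begin{equation}
\Prob(R_{m-1}\le r)=\Prob(H_{r+1}\ge m)\le C_a'\,(mq^r)^{-a}.
\label{eq:tail}
\end{equation}
With $a=3$ this gives $\E q^{2R_{m-1}}\le\sum_rq^{2r}\min\{1,C(mq^r)^{-3}\}=O(m^{-2})$. Jensen's inequality and Eq.~\eqref{eq:known} give $p_m\ge q/m$. Hence
\begin{equation}
q/m\le p_m\le\|q^{R_{m-1}}\|_2\le C/m.
\label{eq:pm}
\end{equation}

Now fix the history before rank $m$, and compare the continuations with $\xi_m=1$ and $\xi_m=0$. Drive both by the same uniform variables, accepting when the variable is at most $q^r$. The second continuation starts one count behind. It accepts everything the first accepts after rank $m$, and at most one further proposal, after which the two coincide. This coupling has two consequences.

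First, for constants $g_m\in[0,1]$, changing $\xi_m$ changes the conditional mean of $\sum_{s<N}g_s\xi_s$ by at most $1$. The $m$th increment of the Doob martingale thus has variance at most $p_m$, and
\begin{equation}
\Var\Bigl(\sum_{m<N}g_m\xi_m\Bigr)\le K.
\label{eq:var}
\end{equation}
Second, accepting proposal $m$ cannot lower any later count. For $m<s$, Cauchy--Schwarz and Eq.~\eqref{eq:pm} therefore give
\begin{equation}
\E[\xi_m\xi_s]=\E[\xi_mq^{R_{s-1}}]\le\E[q^{R_{m-1}}q^{R_{s-1}}]\le Cp_mp_s.
\label{eq:pair}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:inputs}}

(a) Markov's inequality and Eq.~\eqref{eq:known} give $\Prob(k_j>3K)=O(N^{-2})$. Equation~\eqref{eq:tail} with $m=N$, $r=\lfloor(1-\eta)K\rfloor$ and $a=2/\eta$ gives the same bound for the lower tail.

(b) Give every rank a mark and a first rewiring draw in advance. Put $g_m=1$ if rank $m$ is unmarked and its candidate lies in $X$, or if it is marked and its first draw lies in $X$. Otherwise put $g_m=0$. The family $g$ is independent of $\xi$. Let $Y=\sum_{m<N}g_m\xi_m$. By the definition of $P$,
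\begin{equation}
0\le(K+1)\mu_X(j)-\E Y\le1.
\label{eq:mean}
\end{equation}
Given the accepted edges and the earlier rewiring, a first draw is refused with probability at most $(k_j+1)/N$. By (a), two or more are refused with probability $O(K^4/N^2)$. Outside this event, $Y$ differs from $|\Nin_j\cap X|$ by at most $1$.

Let $\bar Y=\E[Y\mid g]=\sum p_mg_m$. Different shells contribute independently to $\bar Y$. All ranks in the shell at distance $d$ are of order $d^D$, so each contribution is bounded by a constant, by Eq.~\eqref{eq:pm}. Thus $\Var\,\bar Y\le C\,\E Y$. With Eq.~\eqref{eq:var} we get $\Var\,Y=O(K)$, and (b) follows from Chebyshev's inequality.

(c) Write $\mu=\mu_X(j)<\kappa-\delta$. Applying (b) to $X$ and to $V$ gives $\Prob(j\in\Psi(X))\le\beta_N$, for some $\beta_N\to0$ independent of $j$ and $X$. If $\mu\ge\sqrt{\beta_N}$, this is at most $\sqrt{\beta_N}\,\mu$.

Suppose $\mu<\sqrt{\beta_N}$. By Eq.~\eqref{eq:pair},
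\[
\E Y^2\le\E Y+C\,\E\bar Y^2\le C'\bigl(\E Y+(\E Y)^2\bigr).
\]
Use (a) with $\eta=\kappa/2$. Outside an event of probability $o(1/N)$, activation forces $Y\ge(k_j+\theta)/2-1\ge\kappa K/2$. Markov's inequality and Eq.~\eqref{eq:mean} now give
\[
\Prob\bigl(j\in\Psi(X)\bigr)\le C\mu\bigl(K^{-1}+\sqrt{\beta_N}\bigr)+o(1/N),
\]
which proves (c). \qed

\section{Tracking and random seeds}\label{app:track}

\subsection{Proof of Lemma~\ref{lem:track}}

Decrease $\delta$ if necessary so that $b<1-2\delta$. Define exceptional sets $Q_0=\emptyset$ and
\[
Q_{t+1}=\{j\in W_{t+1}:\ 2|\Nin_j\cap W_t|-k_j<\theta+\delta K\}.
\]
On $W_{t+1}$ we have $2\mu_{W_t}-1\ge b+2\delta$. So Lemma~\ref{lem:inputs}(b) gives $\Prob(j\in Q_t)\le\beta_N$, with $\beta_N\to0$ uniformly.

The event $j\in Q_t$ depends only on $\Nin_j$, and $j\notin\Nin_j$. Given $\Nin_j$, its members therefore lie in $Q_t$ independently, and
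\[
\Prob\bigl(k_j\le3K,\ |\Nin_j\cap Q_t|\ge\delta K/2\bigr)\le2^{3K}\beta_N^{\delta K/2}.
\]
Since $K\asymp\log N$, this decays faster than any power of $N$. Hence w.h.p.\ $|\Nin_j\cap Q_t|<\delta K/2$ for all $j$ and all $t\le T$.

On this event, $S_t\supseteq W_t\setminus Q_t$ by induction. Indeed, each $j\in W_{t+1}\setminus Q_{t+1}$ satisfies
\[
2|\Nin_j\cap S_t|-k_j\ge\theta+\delta K-2|\Nin_j\cap Q_t|\ge\theta.
\]
The first claim follows from $\E|Q_T|\le\beta_NN$. If $W_T=V$, then by Lemma~\ref{lem:inputs}(a), w.h.p.\ every $j$ satisfies $2|\Nin_j\cap S_T|-k_j\ge k_j-\delta K\ge(1-2\delta)K\ge\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:random}}

By convexity and Eq.~\eqref{eq:pm}, $\sum_z\bar p(z)^2\le1+\sum_mp_m^2=O(1)$. Hence $\sum_iP_{ji}^2=O(K^{-2})$. Let $x=\kappa+2\delta$ with $\delta>0$. Hoeffding's inequality gives $\Prob(\mu_{S_0}(j)<\kappa+\delta)\le\mathrm e^{-cK^2}$ for some $c>0$. So w.h.p.\ the pair $S_0,V$ is a $\delta$-route. Condition on $S_0$ and apply Lemma~\ref{lem:track}.

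For $x<\kappa$, apply this to the inactive set. It obeys Eq.~\eqref{eq:dynamics} with threshold $\lfloor-\theta\rfloor+1$, whose limiting quorum is $1-\kappa$. \qed

\section{The energy barrier}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:cross}}

Let $X_0=X$ and $X_{t+1}=X_t\cup\Psi(X_t)$. This process is constant from time $N$ on, and $X_t\supseteq\Psi^t(X)$. Call a pair $(j,t)$ with $t<N$ \emph{eligible} if
\[
j\notin X_t,\qquad |X_t|\le M,\qquad \mu_{X_t}(j)<\kappa-\delta.
\]
Let $Z$ count the eligible pairs with $j\in X_{t+1}$. These are the activations that occur although the field is too weak.

\emph{Crossing forces $Z>\delta M$.} Suppose some $X_t$ has at least $M$ elements. Starting from $X$, add neurons one at a time in order of activation until the set has size $M$. By the symmetry of $P$, adding $j\in X_{t+1}\setminus X_t$ to a set $U\supseteq X_t$ changes the energy by
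\[
2\kappa-2\mu_U(j)-P_{jj}\le2\bigl(\kappa-\mu_{X_t}(j)\bigr).
\]
This is at most $2$ if $(j,t)$ is eligible and at most $2\delta$ otherwise. Hence $\En_{\min}(M)\le\En(X)+2\delta M+2Z$, which gives $Z>\delta M$.

\emph{The tail of $Z$.} For deterministic $U$ let $f_j(U)=\Prob(j\in\Psi(U))$, and set $f_j(X_{-1})=0$. Specifying $X_0,\dots,X_t$ imposes a separate condition on each input set. For $j\notin X_t$ and $t\ge1$, monotonicity reduces that condition to $j\notin\Psi(X_{t-1})$. Given this history, the neurons outside $X_t$ therefore join $X_{t+1}$ independently, with probabilities
\[
\nu_{j,t}=\frac{f_j(X_t)-f_j(X_{t-1})}{1-f_j(X_{t-1})}.
\]
The eligible times of each $j$ form an initial segment. By Lemma~\ref{lem:inputs}(c), the denominator is at least $1/2$ at those times, and the numerators telescope. Let $X^*$ be the largest $X_t$ of size at most $M$. Since $\sum_j\mu_{X^*}(j)=|X^*|$, every trajectory satisfies
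\[
\sum_{(j,t)\text{ eligible}}\nu_{j,t}\le2\epsilon_N\sum_j\bigl(\mu_{X^*}(j)+1/N\bigr)\le4\epsilon_NM.
\]
A Bernoulli variable $\chi$ of mean $\nu$ satisfies $\E\exp(\lambda\chi-\mathrm e^\lambda\nu)\le1$. Applying this conditionally, round by round, gives $\E\,\mathrm e^{\lambda Z}\le\exp(4\mathrm e^\lambda\epsilon_NM)$. With $\lambda=2A/\delta$ we obtain $\Prob(Z>\delta M)\le\mathrm e^{-AM}$ for large $N$. \qed

\subsection{Lower bound in Proposition~\ref{prop:main}}

Assume $u>0$, since otherwise there is nothing to prove. Fix a small $\delta>0$ and put $M=\lceil uN\rceil$. Two events hold w.h.p.

First, no set $X$ with $|X|\le M$ and $\En(X)<\En_{\min}(M)-4\delta M$ ever reaches size $M$. This follows from Lemma~\ref{lem:cross} with $A=1/u$ and a union bound over at most $2^N$ sets.

Second, for every $X$, fewer than $\delta N$ neurons of $\Psi(X)$ have $\mu_X<\kappa-\delta$. By independence of the targets and Lemma~\ref{lem:inputs}(c), this fails with probability at most $4^N(2\epsilon_N)^{\delta N}\to0$. It implies
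\begin{equation}
\sum_{j\in U}\mu_X(j)\ge\kappa|U|-2\delta N\qquad\text{whenever }U\subseteq\Psi(X).
\label{eq:onestep}
\end{equation}

Work on both events. Let $S_0$ have density $p<u$ and reach activity $w\ge u$. We show that $p\ge\phi(u)-O(\delta)-o(1)$.

\emph{Case 1: $|S_1|\ge M$.} Choose $U\subseteq S_1$ of size $M$. By Eq.~\eqref{eq:onestep} and symmetry,
\[
\kappa M-2\delta N\le\sum_{i\in S_0}\mu_U(i)\le pN(1-\rho+\rho M/N).
\]
With $y=(1-\rho+\rho u)/\kappa>0$, this gives $p\ge u/y-O(\delta)-o(1)$. Finally, $u/y\ge u(2-y)=\phi(u)$.

\emph{Case 2: $|S_1|<M$.} Let $v=\mathbf 1_{S_0}-\mathbf 1_{S_1}$. By Eq.~\eqref{eq:onestep} and Lemma~\ref{lem:kernel}(c),
\begin{align*}
\En(S_0)+\En(S_1)&=2\kappa(|S_0|+|S_1|)-2\sum_{j\in S_1}\mu_{S_0}(j)-v^{\mathsf T}Pv\\
&\le2\kappa pN+4\delta N+o(N).
\end{align*}
Both $S_0$ and $S_1$ have size at most $M$ and later reach size at least $M$. So each has energy at least $\En_{\min}(M)-4\delta M$. Equation~\eqref{eq:barrier} then gives $\kappa\phi(u)\le\kappa p+6\delta+o(1)$.

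Since $\delta$ is arbitrary, the lower bound follows. \qed

\section{Cantor seeds}\label{app:cantor}

In this appendix $i,j,k$ index scales and $x$ denotes a site.

\subsection{A route that closes gaps one scale at a time}

Let $\rho<1$. Fix numbers $\rho<\tau_1<\dots<\tau_n<1$ and $a_1,\dots,a_n\in(0,1]$, and put $\tau_0=0$. For $1\le j\le i\le n$ define
\begin{equation}
h_j=\sum_{k=1}^j(\tau_k-\tau_{k-1})\,a_k\cdots a_j,\qquad
\Gamma_{ij}=2h_j\,a_{j+1}\cdots a_i+\tau_i-2\tau_j,
\label{eq:Gamma}
\end{equation}
where an empty product is $1$.

\begin{lemma}[Cantor route]\label{lem:cantor}
Let $i_0\in\{1,2\}$ and $n\ge2$. Suppose that $\Gamma_{ij}>b$ whenever $i_0\le i\le n$ and $1\le j\le i$. Then for some $\delta>0$ and all large $L$ there is a $\delta$-route with $T=o(L)$,
\[
|W_0|=(a_1\cdots a_n+o(1))N,\qquad |W_T|\ge(a_1-o(1))N.
\]
If $i_0=1$ or $a_1=1$, then $W_T=V$.
\end{lemma}

\begin{proof}
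Our sets depend only on the first coordinate, so we describe them on the ring $\mathbb Z/L\mathbb Z$. By Lemma~\ref{lem:kernel}(a), the local part of the field at $x$ is the mean density in the window $[x-d_1,x+d_1]$. Put $\Lambda=\log L$, $\gamma_0=1$ and $\gamma_j=(1-\tau_j)/(1-\rho)$ for $j\ge1$, so that $1=\gamma_0>\gamma_1>\dots>\gamma_n>0$. Define the lengths and buffer widths
\[
\ell_j=\lfloor L^{\gamma_j}\rfloor,\qquad s_j=\ell_j/\Lambda.
\]

\emph{The seed.} For each $j\ge1$, cut the ring into consecutive blocks of length $\ell_j$, ignoring an incomplete last block. The first $\lfloor(1-a_j)\ell_j\rfloor$ sites of each block form a \emph{candidate gap} of level $j$. There are none if $a_j=1$.

In any arc of length at least $\Lambda\ell_k$, the fraction of sites outside all candidates of levels $k,\dots,i$ is
\begin{equation}
a_k\cdots a_i+o(1),
\label{eq:density}
\end{equation}
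uniformly in the arc. This follows by downward induction on $k$. Apart from $O(\ell_k)$ sites, the arc is a union of complete level-$k$ blocks. In each block the sites outside the candidate form an arc of length $\lceil a_k\ell_k\rceil$, which exceeds $\Lambda\ell_{k+1}$ when $k<i$.

Go through the levels in increasing order. Retain a level-$j$ candidate as a \emph{gap} if, for each $k<j$, it is farther than $3s_k$ from every retained gap of level $k$. Let $W_0$ be the complement of the gaps. A site of $W_0$ in a discarded candidate lies within $3s_k+\ell_{k+1}$ of an end of some level-$k$ gap. There are $O(L/\Lambda)$ such sites, so Eq.~\eqref{eq:density} gives the stated size of $W_0$.

\emph{The route.} Run stages $i=n,n-1,\dots,i_0$, where stage $i$ lasts $\ell_i$ steps. At each step of stage $i$:
\begin{itemize}
\item every remaining gap of level $i$ loses its end sites;
\item every gap of level $j<i$ gains $v_{ij}=\lceil\ell_j/(\ell_i\Lambda^2)\rceil$ sites at each end.
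\end{itemize}
Let $W_t$ be the complement of the current gaps. All level-$i$ gaps vanish during stage $i$. Before its own stage, a level-$j$ gap grows by a total of $O(\ell_j/\Lambda^2)=o(s_j)$ sites. This proves the claims about $T$ and $W_T$. It also shows that at all times
\begin{equation}
\text{each level-$j$ gap is farther than $2s_j$ from every other gap of level $\ge j$}.
\label{eq:separation}
\end{equation}
In an arc of length at least $\Lambda\ell_k$, the growth of gaps of level $\ge k$ covers only a fraction $O(\Lambda^{-2})$.

\emph{The field.} Consider a step $t\to t+1$ of stage $i$ and a site $x\in W_{t+1}$. All gaps below are those of time $t$. Let $j$ be the smallest level for which some level-$j$ gap $G$ lies within distance $s_j$ of $x$. If there is none, put $j=i$ and $G=\emptyset$. Let $f(r)$ be the density of $W_t$ in $[x-r,x+r]$.

Suppose that $1\le k\le j$ and $\Lambda\ell_k\le r\le s_{k-1}$. By the choice of $j$, the window meets no gap of level below $k$. Equation~\eqref{eq:density} gives $f(r)\ge a_k\cdots a_i-o(1)$. The probability that $d_1$ falls in this range tends to $\gamma_{k-1}-\gamma_k$.

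Suppose instead that $r\le s_j$. By the choice of $j$ and Eq.~\eqref{eq:separation}, the window meets no gap except $G$. Since $x\in W_{t+1}$, the site $x$ is outside $G$ or is an end site of $G$. One side of the window therefore misses $G$, and $f(r)\ge r/(2r+1)$. If $j<i$, then $x$ is farther than $v_{ij}$ from $G$, so $f(r)=1$ for $r\le v_{ij}$. As $v_{ij}=L^{\gamma_j-\gamma_i+o(1)}$, the range $d_1\le s_j$ contributes at least $(\gamma_j-\gamma_i)+\gamma_i/2-o(1)$ to $\E f(d_1)$. This also holds when $j=i$.

Finally, the global density of $W_t$ is at least $a_1\cdots a_i-o(1)$. Adding the three contributions gives, uniformly in $x$ and $t$,
\begin{align*}
\mu_{W_t}(x)&\ge\rho\,a_1\cdots a_i+(1-\rho)\Bigl[\sum_{k=1}^j(\gamma_{k-1}-\gamma_k)\,a_k\cdots a_i+\gamma_j-\frac{\gamma_i}{2}\Bigr]-o(1)\\
&=h_j\,a_{j+1}\cdots a_i+(1-\tau_j)-\frac{1-\tau_i}{2}-o(1)
=\frac{1+\Gamma_{ij}}{2}-o(1).
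\end{align*}
There are finitely many pairs $(i,j)$, so Eq.~\eqref{eq:route} holds for some fixed $\delta>0$.
\end{proof}

\subsection{Upper bound in Proposition~\ref{prop:main}}

\emph{Simple cases.} Any set of size $\lceil wN\rceil$ has activity at least $w$ at time $0$.

If $\rho=1$, then $w^*=\kappa$ and the limit \eqref{eq:main} is $\min\{w,\kappa\}$. Any set of density at least $\kappa+\delta$, followed by $V$, is then a $\delta$-route. Lemma~\ref{lem:track} settles this case.

If $b\le-\rho$, use the igniting seed constructed below for a value of $b$ slightly above $-\rho$. Its route remains a route when $b$ is lowered, and the density \eqref{eq:pc} tends to zero as $b\downarrow-\rho$.

We may therefore assume $\rho<1$ and $b>-\rho$. Then $\phi(w^*)<w^*$, since their ratio is $(b+\rho)/(1+b)$ or $2b/(1+b)$. If $\phi(u)\ge u$, it follows that $u=w$, and a set of size $\lceil wN\rceil$ suffices. So assume $\phi(u)<u$. This condition and $u\le w^*$ give
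\begin{equation}
\sigma:=b+2\rho(1-u)<1,\qquad \rho(2u-1)\le b.
\label{eq:sigma}
\end{equation}

\emph{Choice of parameters.} Choose $a_1\in(u,1)$ close to $u$, or $a_1=1$ if $u=1$. Next choose $\tau_1>\rho$ close to $\rho$, and then $b'$ slightly larger than $\max\{b,\tau_1(2a_1-1)\}$. By Eq.~\eqref{eq:sigma}, $b'$ can be made arbitrarily close to $b$. Set
\[
\tau_2=b'+2\tau_1(1-a_1),\qquad a_2=1.
\]
Then $\tau_2>\tau_1$ by the choice of $b'$, and $\tau_2<1$ because it is close to $\sigma$. Take $n$ large and let $\tau_2<\tau_3<\dots<\tau_{n+1}=1$ be equally spaced. Put
\[
y_i=\tau_i+b'\quad(1\le i\le n+1),\qquad a_i=\frac{y_i}{y_{i+1}}\quad(3\le i\le n).
\]
Note that $y_1>2\tau_1a_1=2h_1>0$.

\emph{Checking the hypothesis of Lemma~\ref{lem:cantor}.} The recursion $h_i=a_i(h_{i-1}+\tau_i-\tau_{i-1})$ gives $h_i=y_i/2$ for $2\le i\le n$. For $2\le j\le i$, equal spacing gives $a_{j+1}\cdots a_i=y_{j+1}/y_{i+1}\ge y_j/y_i$. Hence
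\begin{equation}
\Gamma_{ij}\ge\frac{y_j^2}{y_i}+y_i-2y_j+b'=b'+\frac{(y_i-y_j)^2}{y_i}>b.
\label{eq:square}
\end{equation}
For $j=1$ and $i\ge2$, use $a_2\cdots a_i\ge y_2/y_i$ and $\tau_2-2\tau_1=b'-2h_1$ to get
\[
\Gamma_{i1}\ge b'+(y_i-y_2)\Bigl(1-\frac{2h_1}{y_i}\Bigr)>b.
\]
So the lemma applies with $i_0=2$.

If $w\le w^*$, then $u=w$. The route ends at density $a_1-o(1)$ with $a_1>w$, or at $V$ if $w=1$.

If $w>w^*$, then $u=w^*<1$, $\rho>0$ and $\rho(2u-1)=b$. Since $a_1>u$, we have $\Gamma_{11}=\tau_1(2a_1-1)>b$ once $\tau_1$ is close enough to $\rho$. The lemma then applies with $i_0=1$, and the route ends at $V$.

In both cases, Lemma~\ref{lem:track} shows that the seed $W_0$ w.h.p.\ reaches activity $w$ within $T+1\le L$ steps. Its limiting density is
\[
a_1\cdots a_n=a_1\,\frac{\tau_3+b'}{1+b'}.
\]
This can be made arbitrarily close to $u(\sigma+b)/(1+b)=\phi(u)$, which proves Eq.~\eqref{eq:main}. Equation~\eqref{eq:pc} follows because $\phi(w^*)\le w^*$. \qed

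\section{Proof of Proposition~\ref{prop:exponent}}\label{app:exponent}

Here $0<\gamma_*\le1$ and $2\kappa=(1-\rho)\gamma_*$.

\emph{Lower bound.} Fix $0<\gamma<\gamma_*$ and let $M=\lfloor N^\gamma\rfloor$. By Lemma~\ref{lem:kernel}(b), a set $U$ of size $M$ has $\mu_U\le(1-\rho)\gamma+o(1)$ everywhere. Hence
\[
\En_{\min}(M)\ge\bigl[(1-\rho)(\gamma_*-\gamma)-o(1)\bigr]M.
\]
Every seed of size at most $M/\log^2N$ has energy at most $2M/\log^2N$, and there are $\mathrm e^{o(M)}$ such seeds. Apply Lemma~\ref{lem:cross} with $A=1$ and $\delta=(1-\rho)(\gamma_*-\gamma)/5$. W.h.p.\ none of these seeds reaches size $M$, so $I_N>M/\log^2N$.

\emph{Upper bound.} This is trivial if $\gamma_*=1$. Otherwise fix $\gamma\in(\gamma_*,1)$, and let $W_t=B_{r_t}$ with $r_t=L^\gamma+t$. Then $|W_0|=O(N^\gamma)$, and $W_T=V$ for some $T=O(L)$.

Represent $x\in W_{t+1}$ by a vector of $\mathbb Z^D$ with $|x|\le r_t+1$, and take a radius $d$ with $\log L\le d\le L^\gamma/\log L$. If $|x|\le r_t/2$, then $x+B_d\subseteq W_t$. Otherwise every $z\in B_d$ satisfies
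\[
|x+z|\le|x|+\frac{z\cdot x}{|x|}+\frac{|z|^2}{2|x|}\le r_t+\frac{z\cdot x}{|x|}+\frac{2d}{\log L}.
\]
The ball $B_d$ is symmetric under $z\mapsto-z$, and the slab $|z\cdot x|/|x|\le2d/\log L$ holds a fraction $o(1)$ of it. So at least a fraction $1/2-o(1)$ of $x+B_d$ lies in $W_t$.

By Lemma~\ref{lem:kernel}(a), these radii have total probability $\gamma-o(1)$. Thus $\mu_{W_t}(x)\ge(1-\rho)\gamma/2-o(1)$, which exceeds $\kappa$ by a fixed amount. Lemma~\ref{lem:track} gives $I_N=O(N^\gamma)$ w.h.p. Letting $\gamma\to\gamma_*$ in both bounds completes the proof. \qed

\end{document}
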